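# Convergence and divergence of component-wise self-adaptive step sizes for the multiple-sets split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm for the multiple-sets split equality problem $Ax=By$ in which $x$ and $y$ each compute their own self-adaptive step size. It has been presented as a rewriting of a convergent product-space iteration, but it is a different method. Let $A$ and $B$ be surjective. For constant relaxation parameters $\rho_1,\rho_2\in(0,1)$ and at least two sets per variable, we prove that it solves every consistent problem if and only if $AA^*$ is a multiple of $BB^*$ and $\rho_1+2\rho_2<2$. For every non-proportional pair, two lines suffice to make it diverge geometrically from an open dense set of initial points, of full measure in finite dimensions. Here the second parameter must be small, and the quotient of the two parameters must keep oscillating in mean square. When $\sup_k(\rho_{1,k}+2\rho_{2,k})<2$, convergence is linear if the regularity constant times the mismatch between $AA^*$ and $BB^*$ is small, and the order of this threshold is sharp. Under the same parameter bound, running minima of the step sizes restore convergence.

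**Keywords:** Multiple-sets split equality problem; Self-adaptive step size; Divergence; Linear regularity

## 1 Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split equality problem (SEP) of Moudafi [1] asks for

$$x\in C,\quad y\in Q\quad\text{with } Ax=By. \tag{1.1}$$

The multiple-sets split equality problem (MSSEP) asks for

$$x\in\bigcap_{i=1}^tC_i,\quad y\in\bigcap_{i=1}^tQ_i\quad\text{with } Ax=By, \tag{1.2}$$

where some of the closed convex sets $C_i,Q_i$ may be the whole space. We write $H=H_1\times H_2$, $w=(x,y)$, $S_i=C_i\times Q_i$ and $Gw=Ax-By$.

Moudafi's algorithm requires bounds on $\|A\|$ and $\|B\|$. Dong et al. [2] removed this requirement with a self-adaptive step size of Polyak type [3], shared by both variables. Tian et al. [4] gave the sets and the equation separate step sizes. To describe their method, fix weights $\alpha_i>0$ with sum $1$ and let

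$$U(x)=\frac{\sum_i\alpha_i\|x-P_{C_i}x\|^2}{\|\sum_i\alpha_i(x-P_{C_i}x)\|^2}\sum_i\alpha_i(x-P_{C_i}x)$$

be Pierra's extrapolated displacement [5], with $U=0$ on $\bigcap_iC_i$. Define $V(y)$ from the $Q_i$, and $U_S(w)$ from the $S_i$, in the same way. The method is

$$w_{k+1}=w_k-\rho_{1,k}U_S(w_k)-\rho_{2,k}\frac{\|Gw_k\|^2}{\|G^*Gw_k\|^2}G^*Gw_k, \tag{1.3}$$

with parameters in a compact subinterval of $(0,1)$. Sun et al. [6], building on Borwein et al. [7], found sublinear and linear rates for (1.3) under Hölder regularity. They also state their results for a "component-wise" form, which with $r_k=Ax_k-By_k$ reads

$$\begin{cases}x_{k+1}=x_k-\rho_{1,k}U(x_k)-\rho_{2,k}\dfrac{\|r_k\|^2}{\|A^*r_k\|^2}A^*r_k,\\[2mm] y_{k+1}=y_k-\rho_{1,k}V(y_k)+\rho_{2,k}\dfrac{\|r_k\|^2}{\|B^*r_k\|^2}B^*r_k.\end{cases} \tag{1.4}$$

The two iterations are not the same, and the proof in [6] concerns (1.3) only. Yet (1.4) has real advantages. Each variable uses only its own operator and sets, and the method is unaffected by a change of units in either variable. So we ask: *for which operators does (1.4) work?*

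For surjective operators, the answer depends on whether $AA^*$ and $BB^*$ are proportional. If they are not, then however small the discrepancy, (1.4) can diverge on subspace problems that satisfy the hypotheses of [6] with exponent $1$. This happens for all constant parameters when $t\ge2$ (Theorem 3.1). It also happens for $t=1$ from generic initial points, when the quotient of the parameters oscillates and $\rho_{2,k}$ is small (Theorem 3.2). The results of [6] for (1.3) are not affected.

Unequal adaptive step sizes are known to prevent convergence in distributed minimax optimization [8], and orbits alternating between two rays were used in [9] to prove tightness of rates for the Polyak step. We know of no earlier criterion or counterexample for (1.4). Our positive results use the variable-metric technique of Combettes and Vũ [10], and non-increasing adaptive steps are a familiar device; see, e.g., [11].

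Section 2 collects definitions and estimates. Section 3 proves the main results, and Section 4 gives an example that can be computed by hand.

## 2 Preliminaries

Throughout, $H_3\ne\{0\}$ and **$A$ and $B$ are surjective**. In finite dimensions, this is exactly the condition that the denominators in (1.4) do not vanish for $r_k\neq0$. The operators $M=AA^*$ and $N=BB^*$ are then invertible, and $A^\dagger=A^*M^{-1}$ and $B^\dagger=B^*N^{-1}$ are right inverses of $A$ and $B$. For $r\ne0$, put

$$a(r)=\frac{\|r\|^2}{\langle Mr,r\rangle},\qquad b(r)=\frac{\|r\|^2}{\langle Nr,r\rangle},\qquad \omega(r)=\frac{a(r)}{b(r)}.$$

At $r=0$ we give these functions their values at a fixed unit vector, which does not affect the iteration. Fix $\Omega\ge1$ with $\Omega^{-1}\le a,b\le\Omega$.

The solution set $\Gamma$ of (1.2) is assumed nonempty. We write $d_K$ for the distance to a set $K$, and

$$E(w)=\max\{d_{S_1}(w),\dots,d_{S_t}(w),\|Gw\|\},\qquad \|w\|_\nu^2=\|x\|^2+\nu\|y\|^2 .$$

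The letters $c$ and $L$ denote positive constants that may change from line to line.

**Definition 2.1** The MSSEP is *linearly regular with constant $\kappa$* if $d_\Gamma\le\kappa E$ on $H$. It is *Hölder regular of order $\theta\ge1$* if on each bounded set $d_\Gamma\le\beta E^{1/\theta}$ for some $\beta>0$.

The hypotheses of [6, Theorem 3.1] with uniform exponents $p,q$ imply Hölder regularity of order $\theta=1/(pq)$.

**Definition 2.2** The *mismatch* of $(A,B)$ is $\delta(A,B)=\sup\omega/\inf\omega-1$.

Thus $\delta(A,B)=0$ if and only if $AA^*$ is a multiple of $BB^*$.

**Lemma 2.3** *If $\delta(A,B)>0$, there is a unit vector $\bar r$ such that $v=a(\bar r)M\bar r+b(\bar r)N\bar r$ satisfies $\langle\nabla\omega(\bar r),v\rangle\ne0$.*

*Proof* At a unit vector $r$ we have $\nabla\log\omega=2(bNr-aMr)$. So if the assertion fails, then

$$\|Nr\|^2\langle Mr,r\rangle^2=\|Mr\|^2\langle Nr,r\rangle^2\quad\text{for all } r.$$

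Restrict this identity to a plane on which $\omega$ is not constant. There $\langle Mr,r\rangle$ and $\langle Nr,r\rangle$ are non-proportional positive definite binary forms, hence irreducible and coprime over $\mathbb R$. The quartic $\langle Nr,r\rangle^2$ must then divide the nonzero quadratic $\|Nr\|^2$, which is impossible. □

**Lemma 2.4** ([12]) *If $\beta_k\ge0$ and $\beta_{k+1}\le\beta_k(1-c\beta_k^s)$ with $c,s>0$, then $\beta_k\le(sck)^{-1/s}$ for $k\ge1$.*

The following scheme contains (1.4) as the case $a_k=a(r_k)$, $b_k=b(r_k)$.

**Algorithm 2.5** Given $w_0\in H$, choose $a_k\in[\Omega^{-1},a(r_k)]$ and $b_k\in[\Omega^{-1},b(r_k)]$, put $\omega_k=a_k/b_k$, and set

$$x_{k+1}=x_k-\rho_{1,k}U(x_k)-\rho_{2,k}a_kA^*r_k,\qquad y_{k+1}=y_k-\rho_{1,k}V(y_k)+\rho_{2,k}b_kB^*r_k .$$

We say that an algorithm *solves* a problem if, for every $w_0$, the iterates converge weakly to a point of $\Gamma$ and $Gw_k\to0$. Our positive results assume that

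$$\rho_{1,k},\rho_{2,k}\ge\underline\rho>0,\qquad \tfrac12\rho_{1,k}+\rho_{2,k}\le\chi<1 . \tag{2.1}$$

**Lemma 2.6** *Under (2.1), Algorithm 2.5 satisfies $\|w_{k+1}-w_k\|\le Ld_\Gamma(w_k)$. Moreover, for $w^*\in\Gamma$ and $\nu\in[\Omega^{-2},\Omega^2]$,*

$$\|w_{k+1}-w^*\|_\nu^2\le\bigl(1+L|\omega_k-\nu|^2\bigr)\|w_k-w^*\|_\nu^2-cE(w_k)^2. \tag{2.2}$$

*The constants depend only on $\underline\rho,\chi,\Omega$ and the weights.*

*Proof* Write $u=U(x_k)$, $v=V(y_k)$, $r=r_k$, $\rho_i=\rho_{i,k}$ and $w^*=(x^*,y^*)$. Put $g=\sum_i\alpha_i(x_k-P_{C_i}x_k)$ and $\phi=\sum_i\alpha_id_{C_i}^2(x_k)$. The projection inequality and convexity give $\langle g,x_k-x^*\rangle\ge\phi\ge\|g\|^2$. Hence

$$\langle u,x_k-x^*\rangle\ge\|u\|^2\ge\phi .$$

Since $a_k\|A^*r\|^2\le\|r\|^2$, the Cauchy–Schwarz inequality gives

$$\|\rho_1u+\rho_2a_kA^*r\|^2\le\chi\bigl(2\rho_1\|u\|^2+\rho_2a_k\|r\|^2\bigr).$$

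Therefore

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2(1-\chi)\rho_1\|u\|^2-2\rho_2a_k\langle r,A(x_k-x^*)\rangle+\chi\rho_2a_k\|r\|^2 .$$

Add $\omega_k$ times the corresponding inequality for $y$. The inner-product terms sum to $-2\rho_2a_k\|r\|^2$. With $\Delta=\|u\|^2+\|v\|^2+\|r\|^2\ge cE(w_k)^2$, we obtain

$$\|w_{k+1}-w^*\|_{\omega_k}^2\le\|w_k-w^*\|_{\omega_k}^2-2c\Delta . \tag{2.3}$$

Also $\|w_{k+1}-w_k\|^2\le L\Delta$, so (2.3) proves the first assertion. Replacing $\omega_k$ by $\nu$ in (2.3) creates an error of at most

$$|\omega_k-\nu|\,\bigl|\|y_{k+1}-y^*\|^2-\|y_k-y^*\|^2\bigr|\le L|\omega_k-\nu|\sqrt\Delta\,\|w_k-w^*\|\le c\Delta+L|\omega_k-\nu|^2\|w_k-w^*\|_\nu^2 .$$

This proves (2.2). □

**Lemma 2.7** *Assume (2.1) and that $\sum_k|\omega_{k+1}-\omega_k|<\infty$ along every orbit. Then Algorithm 2.5 solves the MSSEP. Under Hölder regularity of order $\theta$, the iterates converge in norm, at the rate $O(k^{-1/(2(\theta-1))})$ if $\theta>1$ and linearly if $\theta=1$.*

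*Proof* By (2.2) with $\nu=\omega_k$, there are summable $\epsilon_k\ge0$ such that, for all $w^*\in\Gamma$,

$$\|w_{k+1}-w^*\|^2_{\omega_{k+1}}\le(1+\epsilon_k)\|w_k-w^*\|^2_{\omega_k}-cE(w_k)^2 . \tag{2.4}$$

So $\{w_k\}$ is bounded, $E(w_k)\to0$, and $\|w_k-w^*\|_\nu$ converges for $\nu=\lim\omega_k$. Every weak cluster point lies in $\Gamma$, and Opial's lemma gives a weak limit $w_\infty\in\Gamma$.

Put $D_k=\inf_{w^*\in\Gamma}\|w_k-w^*\|^2_{\omega_k}\big/\prod_{j<k}(1+\epsilon_j)$, which is comparable to $d_\Gamma^2(w_k)$. Hölder regularity and (2.4) give $D_{k+1}\le D_k-cD_k^\theta$. Moreover, (2.4) gives $\|w_j-P_\Gamma w_k\|\le Ld_\Gamma(w_k)$ for $j\ge k$, whence $\|w_k-w_\infty\|\le Ld_\Gamma(w_k)$. The rates follow, using Lemma 2.4 when $\theta>1$. □

## 3 Main results

We begin with the criterion for constant parameters.

**Theorem 3.1** *Fix surjective $A,B$, an integer $t\ge2$, the weights, and constant parameters $\rho_1,\rho_2\in(0,1)$. Then (1.4) solves every consistent MSSEP with these operators if and only if*

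$$AA^*\text{ is a multiple of }BB^*\qquad\text{and}\qquad\rho_1+2\rho_2<2 .$$

*If $\delta(A,B)>0$, there are hyperplanes $C_1,C_2,Q_1,Q_2$ through the origin (the other sets being the whole spaces) for which the MSSEP is linearly regular, and an orbit with $Gw_0\ne0$ and $w_{k+2}=\lambda^2w_k$ for some $\lambda>1$.*

*Proof* If both conditions hold, then $\omega_k$ is constant and Lemma 2.7 applies.

If $\rho_1+2\rho_2\ge2$, take every set to be $\{0\}$. Then $\langle r_{k+1},r_k\rangle=(1-\rho_1-2\rho_2)\|r_k\|^2$, so $\|r_{k+1}\|\ge\|r_k\|$ and the problem is not solved.

Now let $\delta(A,B)>0$. We first construct the orbit and then fit the sets to it.

*Step 1: two points.* The forms $\|A^\dagger z\|^2=\langle M^{-1}z,z\rangle$ and $\|B^\dagger z\|^2=\langle N^{-1}z,z\rangle$ are non-proportional on some plane. Let $z,z'$ be a basis of that plane which diagonalizes both, and put $e=A^\dagger z$, $f=A^\dagger z'$, $e'=B^\dagger z$, $f'=B^\dagger z'$. Then

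$$\langle e,f\rangle=\langle e',f'\rangle=0,\qquad\|e\|\|f'\|\ne\|e'\|\|f\| . \tag{3.1}$$

The function $\omega$ is non-constant, continuous off $0$ and invariant under scaling. So there are $r^0,r^1$ with $\langle r^i,z\rangle=1$ and $\omega(r^0)\ne\omega(r^1)$. Put $a^i=a(r^i)$, $b^i=b(r^i)$ and $g^i=A^\dagger r^i$.

For small $\epsilon>0$ and real unknowns $\sigma,s,\tau_0,\tau_1$, let $\lambda=1+\epsilon^3$ and, for $i=0,1$,

$$\begin{aligned}x^i&=e+\epsilon\sigma f+(-1)^i(\epsilon^2f+\epsilon^3se)+\epsilon^3\tau_ig^i,\\ y^i&=e'+\epsilon\sigma f'+(-1)^i(\epsilon^2f'+\epsilon^3se').\end{aligned}$$

Then $Ax^i-By^i=\epsilon^3\tau_ir^i$. Define $u^i$ and $v^i$ by

$$\rho_1u^i=x^i-\lambda x^{1-i}-\rho_2\epsilon^3\tau_ia^iA^*r^i,\qquad \rho_1v^i=y^i-\lambda y^{1-i}+\rho_2\epsilon^3\tau_ib^iB^*r^i .$$

If $\tau_i\neq0$, $U(x^i)=u^i$ and $V(y^i)=v^i$, then (1.4) maps $w^i=(x^i,y^i)$ to $\lambda w^{1-i}$.

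*Step 2: four equations.* We impose

$$\langle u^i,x^i-u^i\rangle=0,\qquad\langle v^i,y^i-v^i\rangle=0\qquad(i=0,1). \tag{3.2}$$

We have $x^i-u^i=e+\epsilon\sigma f+O(\epsilon^2)$ and

$$\rho_1u^i=2(-1)^i(\epsilon^2f+\epsilon^3se)+\epsilon^3\bigl(\tau_ig^i-\tau_{1-i}g^{1-i}-e-\rho_2\tau_ia^iA^*r^i\bigr)+O(\epsilon^4),$$

with similar expansions in the second variable. By (3.1), the left sides of (3.2), multiplied by $\rho_1\epsilon^{-3}$, are polynomials in $\epsilon$ and the unknowns. At $\epsilon=0$ the equations become

$$\begin{aligned}2(-1)^i(\sigma\|f\|^2+s\|e\|^2)+\langle\tau_ig^i-\tau_{1-i}g^{1-i},e\rangle-\|e\|^2-\rho_2\tau_ia^i&=0,\\ 2(-1)^i(\sigma\|f'\|^2+s\|e'\|^2)-\|e'\|^2+\rho_2\tau_ib^i&=0 .\end{aligned}$$

Summing over $i$ gives

$$\rho_2(a^0\tau_0+a^1\tau_1)=-2\|e\|^2,\qquad\rho_2(b^0\tau_0+b^1\tau_1)=2\|e'\|^2 .$$

This system is nonsingular because $\omega(r^0)\ne\omega(r^1)$. Neither $\tau_i$ vanishes, since the right sides have opposite signs. By (3.1), the differences of the equations then determine $\sigma$ and $s$ uniquely. The implicit function theorem now gives a solution of (3.2) for all small $\epsilon$, with bounded unknowns and $\tau_0\tau_1\ne0$.

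*Step 3: the hyperplanes.* We have $u^i=2(-1)^i\rho_1^{-1}\epsilon^2f+O(\epsilon^3)$ and $x^i-x^{1-i}=\rho_1u^i+O(\epsilon^3)$. So (3.2) gives

$$\langle u^i,x^i\rangle=\|u^i\|^2,\qquad\langle u^i,x^{1-i}\rangle=(1-\rho_1+O(\epsilon))\|u^i\|^2 .$$

Put $\tilde u^0=u^0$ and $\tilde u^1=(\langle u^0,x^1\rangle/\langle u^1,x^0\rangle)u^1$; the factor tends to $1$. The matrix $K=(\langle\tilde u^i,x^j\rangle)_{i,j}$ is symmetric, and

$$\frac K{\|u^0\|^2}\to\begin{pmatrix}1&1-\rho_1\\1-\rho_1&1\end{pmatrix}\qquad(\epsilon\to0).$$

For small $\epsilon$, the operator $T=\sum_{i,j}(K^{-1})_{ij}\,\tilde u^i\otimes\tilde u^j$ is therefore positive semidefinite of rank two, and $Tx^i=\tilde u^i$. It tends to a positive multiple of $f\otimes f$, so the quotient of its smaller and larger nonzero eigenvalues tends to $0$.

For unit vectors $n_1,n_2$ in the range of $T$, the eigenvalue quotient of $\alpha_1n_1\otimes n_1+\alpha_2n_2\otimes n_2$ takes all small positive values as their angle varies. After rotating the pair, this operator is a positive multiple of $T$. Let $C_1=n_1^\perp$ and $C_2=n_2^\perp$. Then

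$$U(x^i)=\frac{\langle Tx^i,x^i\rangle}{\|Tx^i\|^2}Tx^i=u^i .$$

Construct $Q_1,Q_2$ in the same way. The iteration map is homogeneous, so the orbit of $w^0$ is $w_k=\lambda^kw^{k\bmod2}$.

Finally, $w\mapsto(P_{S_1^\perp}w,P_{S_2^\perp}w,Gw)$ has closed range, because the range of its adjoint is the sum of the closed subspace $\operatorname{ran}G^*$ and a finite-dimensional subspace. Its kernel is $\Gamma$, so the problem is linearly regular. The same argument without $G$ shows that $\{S_i\}$ is linearly regular. □

Theorem 3.1 produces one divergent orbit. The next theorem shows that divergence can be generic, even for the SEP.

**Theorem 3.2** *Let $A,B$ be surjective with $\delta(A,B)>0$, let $0<\underline\rho<\bar\rho<1$, and let $\upsilon>0$. For every sufficiently small $\eta>0$ there are lines $C\subset H_1$ and $Q\subset H_2$ through the origin with the following properties.*

*(i) The SEP is linearly regular, and $0$ is its only solution.*

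*(ii) Let $\rho_{1,k}=\rho_k$ and $\rho_{2,k}=\eta\varsigma_k$, where $\rho_k,\varsigma_k\in[\underline\rho,\bar\rho]$ are any prescribed sequences whose quotients $\pi_k=\varsigma_k/\rho_k$ satisfy*

$$\liminf_{n\to\infty}\frac1n\sum_{k<n}(\pi_{k+1}-\pi_k)^2\ge\upsilon . \tag{3.3}$$

*Then the iterates of (1.4) satisfy $\liminf_k\|w_k\|^{1/k}>1$ for all $w_0$ outside a closed nowhere dense set. This set is Lebesgue null if $\dim H<\infty$.*

Condition (3.3) holds with some $\upsilon>0$ for all periodic sequences with non-constant quotient. It also holds almost surely for independent identically distributed pairs $(\rho_k,\varsigma_k)$ with non-constant quotient.

*Proof* Take $\bar r$ and $v$ from Lemma 2.3 and put $z=v-2\bar r$. Then $z\perp\bar r$. Since $\nabla\omega(\bar r)\perp\bar r$, we also have $\langle\nabla\omega(\bar r),z\rangle\ne0$. Let $e=A^\dagger z$, $e'=B^\dagger z$ and $d=-B^\dagger\bar r$, and define

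$$\Psi(r)=\bigl(a(r)A^*r,\,-b(r)B^*r\bigr),\qquad m=\frac a{\|e\|^2}+\frac b{\|e'\|^2},\qquad\Theta(r)=m(r)\langle r,z\rangle,\qquad\varphi=\frac{a}{\|e\|^2m}.$$

The maps $\Psi$, $\Theta$ and $\varphi\Theta$ are odd, homogeneous of degree one, Lipschitz, and smooth off $0$. The function $\varphi=\omega\|e'\|^2/(\omega\|e'\|^2+\|e\|^2)$ has positive derivative with respect to $\omega$. Hence

$$\ell:=\langle\nabla\varphi(\bar r),z\rangle\ne0 .$$

Let $\ell_2$ bound the first two derivatives of $\varphi$ near $\bar r$. We choose

$$\epsilon=-\ell\eta^6,\qquad C=\mathbb Re,\qquad Q=\mathbb R(e'+\epsilon d).$$

Below, $\eta$ is small, and $c$, $L$ and the constants in $O(\cdot)$ are independent of $\eta$, $w_0$ and the parameter sequences.

On $S=C\times Q$ we have $G(\alpha e,\beta(e'+\epsilon d))=(\alpha-\beta)z+\beta\epsilon\bar r$, so $\|w\|\le L\|Gw\|/|\epsilon|$ there. Consequently

$$\|w\|\le\frac L{|\epsilon|}E(w)\qquad(w\in H), \tag{3.4}$$

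which proves (i).

*Step 1: an invariant cone.* Let $P$ be the orthogonal projection onto $S^\perp$. One iteration is

$$w^+=F_k(w)=w-\rho_kPw-\eta\varsigma_k\Psi(Gw).$$

Put $\mathbf e=(e,e'+\epsilon d)$ and $W=e^\perp\times e'^\perp$, and write

$$w=R\,\mathbf e+\sigma(0,e')+u,\qquad R,\sigma\in\mathbb R,\quad u\in W .$$

Then $r=Gw=\epsilon R\bar r-\sigma z+Gu$. Since $P\mathbf e=0$ and $\|P-P_W\|\le L|\epsilon|$, the iteration becomes

$$\begin{aligned}R^+&=R-\eta\varsigma_k\varphi(r)\Theta(r),\\ \sigma^+&=\sigma+\eta\varsigma_k\Theta(r)+\epsilon h_1,\\ u^+&=(1-\rho_k)u-\eta\varsigma_kP_W\Psi(r)+\epsilon h_2 .\end{aligned} \tag{3.5}$$

Here $h_1,h_2$ are $L$-Lipschitz functions of $(\epsilon R,\sigma,u)$ that vanish at the origin.

We have $\langle r,z\rangle=-\sigma\|z\|^2+\langle Gu,z\rangle$ and $c\le m\le L$. Therefore

$$|\sigma^+|\le(1-c\eta)|\sigma|+L\eta\|u\|+L\epsilon^2|R|,\qquad\|u^+\|\le(1-c)\|u\|+L\eta(|\sigma|+|\epsilon R|).$$

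For the seminorm $[w]=|\sigma|+\sqrt\eta\,\|u\|$, it follows that

$$[w^+]\le(1-c\eta)[w]+L\eta^{3/2}|\epsilon R|,\qquad|R^+-R|\le L\sqrt\eta\,[w]. \tag{3.6}$$

On the open cone $\mathcal D=\{w:[w]<\eta|R|\}$, this gives $|R^+/R-1|\le L\eta^{3/2}$ and

$$\frac{[w^+]}{|R^+|}\le(1-c\eta)\frac{[w]}{|R|}+L\eta^{3/2}|\epsilon| .$$

So $\mathcal D$ is invariant, and every orbit in $\mathcal D$ eventually satisfies $|\sigma_k|+\|u_k\|\le L|\epsilon R_k|$.

*Step 2: every orbit in $\mathcal D$ diverges.* All estimates in this step hold for sufficiently large $k$. Let $\hat\sigma_k,\hat u_k,s_k$ be $\sigma_k,u_k,r_k$ divided by $\epsilon R_k$. These quantities are $O(1)$, and (3.5) gives

$$\begin{aligned}R_{k+1}&=R_k(1+\epsilon g_k),\qquad g_k=-\eta\varsigma_k\varphi(s_k)\Theta(s_k),\\ \hat\sigma_{k+1}&=\hat\sigma_k+\eta\varsigma_k\Theta(s_k)+O(\epsilon),\\ \hat u_{k+1}&=(1-\rho_k)\hat u_k-\eta\varsigma_kP_W\Psi(s_k)+O(\epsilon).\end{aligned} \tag{3.7}$$

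The last line gives $\hat u_k=O(\eta)$. The second then gives $|\hat\sigma_{k+1}|\le(1-c\eta)|\hat\sigma_k|+L\eta^2$, so $\hat\sigma_k=O(\eta)$ and $s_k=\bar r+O(\eta)$.

Define a bounded sequence by $\mu_0=0$ and $\mu_{k+1}=(1-\rho_k)\mu_k+\varsigma_k$. Since $\bar r\perp z$, we have $\Psi(\bar r)\in W$, and the last line of (3.7) yields

$$\hat u_k=-\eta\mu_k\Psi(\bar r)+O(\eta^2).$$

Now $G\Psi(\bar r)=v=z+2\bar r$. With $\beta_k=\hat\sigma_k+\eta\mu_k=O(\eta)$, we obtain

$$s_k=(1-2\eta\mu_k)\bar r-\beta_kz+O(\eta^2).$$

Using $\nabla\varphi(\bar r)\perp\bar r$, we deduce

$$\Theta(s_k)=-m(s_k)\|z\|^2\beta_k+O(\eta^2),\qquad\varphi(s_k)-\varphi(\bar r)=-\ell\beta_k+O(\ell_2\eta^2).$$

Substituting into (3.7) gives the key identity

$$g_k+\varphi(\bar r)(\hat\sigma_{k+1}-\hat\sigma_k)=-\ell\,\eta\varsigma_km(s_k)\|z\|^2\beta_k^2+O(\ell_2\eta^4+|\epsilon|). \tag{3.8}$$

The second term on the left telescopes, and the leading term on the right has the sign of $\epsilon$.

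It remains to bound $\beta_k^2$ from below on average. We have $\hat\sigma_{k+1}-\hat\sigma_k=O(\eta^2)$, so

$$\beta_{k+1}-\beta_k=\eta(\mu_{k+1}-\mu_k)+O(\eta^2).$$

Also $\pi_k=\mu_k+(\mu_{k+1}-\mu_k)/\rho_k$. Hence

$$\eta|\pi_{k+1}-\pi_k|\le L\bigl(|\beta_k|+|\beta_{k+1}|+|\beta_{k+2}|\bigr)+L\eta^2,$$

and (3.3) gives $\liminf_n n^{-1}\sum_{k<n}\beta_k^2\ge c\eta^2$. Summing (3.8) and using $\log(1+\epsilon g_k)=\epsilon g_k+O(\epsilon^2)$, we find

$$\liminf_{n\to\infty}\frac{\log|R_n|}n\ge|\epsilon|\bigl(c|\ell|\eta^3-L\ell_2\eta^4-L|\ell|\eta^6\bigr)>0 . \tag{3.9}$$

Since $\|w_n\|\ge|R_n|\|e\|$, the orbit diverges geometrically.

*Step 3: the exceptional set.* Let $Z$ be the closed set of initial points whose orbits never enter $\mathcal D$. Along such an orbit, $\eta|R_k|\le[w_k]$. By (3.6) the orbit decays at least like $(1-c\eta)^k$, and by (3.5),

$$\|u^+-(1-\rho_k)u\|+|\sigma^+-\sigma|\le L\eta(|\sigma|+\|u\|).$$

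This leaves two cases.

*Case 1: $\|u_k\|\ge\sqrt\eta\,|\sigma_k|$ for all $k$.* Let $Z^0$ be the closed set of these initial points. Here $\|u_{k+1}\|\le(1-\underline\rho/2)\|u_k\|$, so the orbit decays at least like $(1-\underline\rho/2)^k$.

The map $F_k-(I-\rho_kP)$ is $L\eta$-Lipschitz. For the difference $\Delta w$ of two orbits, the inequality $\|P\Delta w\|\le\|(I-P)\Delta w\|$ therefore persists once it holds, and then

$$\|(I-P)\Delta w^+\|\ge(1-L\eta)\|(I-P)\Delta w\|.$$

This is incompatible with the decay rate unless $\Delta w=0$. Hence $Z^0$ meets each line parallel to $\mathbf e$ at most once.

*Case 2: $\|u_j\|\le\sqrt\eta\,|\sigma_j|$ for some $j$.* This inequality and the sign of $\sigma$ persist. From time $j$ on, the orbit therefore stays in one of the closed convex cones

$$\mathcal K_\pm=\{w:\|u\|\le\pm\sqrt\eta\,\sigma,\ \eta|R|\le\pm2\sigma\}.$$

On $\mathcal K_\pm\setminus\{0\}$ we have $r=-\sigma(z+O(\sqrt\eta))$. By homogeneity and Euler's identity, $D\Theta(r)z=\Theta(z)+O(\sqrt\eta)\ge c$ there. For two points of the same cone, integration along the segment gives

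$$\Delta\Theta=-m'\Delta\sigma+O(\|\Delta u\|+|\epsilon\Delta R|),\qquad c\le m'\le L .$$

As in Step 1, it follows that

$$[\Delta w^+]\le(1-c\eta)[\Delta w]+L\eta|\epsilon\Delta R|,\qquad|\Delta R^+-\Delta R|\le L\sqrt\eta\,[\Delta w]+L\eta|\epsilon\Delta R| .$$

So $[\Delta w]\le\eta|\Delta R|$ persists once it holds, and then $|\Delta R^+|\ge(1-L\eta^{3/2})|\Delta R|$. This is incompatible with decay like $(1-c\eta)^k$ unless $\Delta w=0$. Hence each set

$$Z_j^\pm=\mathcal K_\pm\cap F_{j-1}\circ\cdots\circ F_0(Z)$$

meets each line parallel to $\mathbf e$ at most once.

The Lipschitz constant of $F_k-I$ is at most $\bar\rho+L\eta<1$, so $F_k$ is a bi-Lipschitz homeomorphism of $H$. The sets $Z^0$ and $Z_j^\pm$ are thus closed and nowhere dense. In finite dimensions they are null by Fubini's theorem. The set $Z$ is a countable union of bi-Lipschitz images of them, so it is meagre, and null in finite dimensions. Being closed, it is nowhere dense by Baire's theorem. □

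The lines in Theorem 3.2 form an ill-conditioned problem. The next result shows how much ill-conditioning a given mismatch can tolerate.

**Theorem 3.3**

*(i) Let $A,B$ be surjective and assume (2.1). There is $c_0>0$, depending only on $\underline\rho,\chi,\Omega$ and the weights, such that (1.4) converges linearly to a solution from every initial point whenever the MSSEP is linearly regular with a constant $\kappa$ satisfying $\kappa\,\delta(A,B)\le c_0$.*

*(ii) There are fixed parameter sequences satisfying (2.1) and a constant $c_1$ with the following property. For every $\delta\in(0,1]$, the operators*

$$A=\operatorname{diag}(1,2),\qquad B=\operatorname{diag}(1,2\sqrt{1+\delta})$$

*have mismatch $\delta$, and they admit a linearly regular SEP with $\kappa\delta\le c_1$ on which (1.4) diverges from almost every initial point.*

*Proof* (i) Take $\nu=\inf\omega$, so that $|\omega_k-\nu|\le\Omega^2\delta(A,B)$. For $D_k=\inf_{w^*\in\Gamma}\|w_k-w^*\|_\nu^2$, inequality (2.2) gives

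$$D_{k+1}\le\bigl(1+L\delta(A,B)^2-c\kappa^{-2}\bigr)D_k .$$

For small $c_0$, the sequence $D_k$ decays geometrically. By Lemma 2.6 so does $\|w_{k+1}-w_k\|$, which proves (i).

(ii) For $r=(r',r'')$ we have

$$\omega(r)=1+\delta\,\frac{4r''^2}{r'^2+4r''^2},$$

so the mismatch is $\delta$. In the proof of Theorem 3.2, take $\bar r=(1,1)/\sqrt2$. Then

$$z=\Bigl(\frac35+\frac{3+4\delta}{5+4\delta}\Bigr)\frac{(-1,1)}{\sqrt2}.$$

Consequently $c\delta\le\ell\le L\delta$ and $\ell_2\le L\delta$, and all other constants in that proof are uniform in $\delta\in(0,1]$. Fix two-periodic sequences $\rho_k,\varsigma_k$ with non-constant quotient. By (3.9), one small value of $\eta$ works for every $\delta$, and (2.1) holds for it. Finally, (3.4) gives $\kappa\le L/(\delta\eta^6)$. □

Convergence can be restored while each variable still uses only its own data.

**Corollary 3.4** *Let $A,B$ be surjective and assume (2.1). In Algorithm 2.5, take*

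$$a_k=\min_{j\le k}a(r_j),\qquad b_k=\min_{j\le k}b(r_j). \tag{3.10}$$

*Then the algorithm solves every consistent MSSEP, with the rates of Lemma 2.7 under Hölder regularity. The same holds for (1.4) itself when $AA^*$ is a multiple of $BB^*$.*

*Proof* The sequences in (3.10) are monotone and lie in $[\Omega^{-1},\Omega]$, so their quotient has bounded variation. In the proportional case, the quotient in (1.4) is constant. Apply Lemma 2.7. □

**Remark 3.5** Theorem 3.1 needs $t\ge2$, and Theorem 3.2 needs varying parameters. We do not characterize the operators for which (1.4) always converges when $t=1$ and both parameters are constant. The next section shows that divergence occurs in that case too.

## 4 Numerical example

All values in this section come from closed formulas. Let $H_1=H_2=H_3=\mathbb R^2$, $C=Q=\mathbb R^2$, and

$$A=\begin{pmatrix}1&0\\2&1\end{pmatrix},\quad B=A^{T},\quad\text{so that}\quad M=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad N=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

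We take $\rho_{2,k}=1/2$, one of the values used in [6]; the value of $\rho_{1,k}$ is irrelevant. Start from $x_0=(1,-2)$ and $y_0=0$, so that $r_0=(1,0)$.

Algorithm (1.4) gives $r_{k+1}=r_k-\frac12\bigl(a(r_k)M+b(r_k)N\bigr)r_k$. Hence $r_1=(0,-6/5)$, $r_2=(36/25,0)$, and

$$\|r_k\|=(6/5)^k .$$

For any initial point we have $r_{k+1}\perp r_k$. Near the direction $(1,0)$, the residual therefore returns to the same line every two steps, with a factor depending continuously on that line. So the divergence persists on an open cone of initial points. In contrast, (1.3) gives $r_1=(1/2,-1/3)$ and converges.

With rule (3.10) we get $a_k=b_k=1/5$ for $k\ge1$, and

$$r_k=\tfrac{12}{25}(4/5)^{k-2}(1,-1)\qquad(k\ge2).$$

**Table 1** The residual $\|Ax_k-By_k\|$

| $k$ | Algorithm (1.4) | Rule (3.10) |
|---|---|---|
| 0 | $1$ | $1$ |
| 10 | $6.19$ | $1.14\times10^{-1}$ |
| 50 | $9.10\times10^{3}$ | $1.51\times10^{-5}$ |
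| 100 | $8.28\times10^{7}$ | $2.16\times10^{-10}$ |

## References

1. Moudafi, A.: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
2. Dong, Q.L., He, S.N., Zhao, J.: Solving the split equality problem without prior knowledge of operator norms. Optimization **64**, 1887–1906 (2015)
3. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
4. Tian, D., Shi, L., Chen, R.: Iterative algorithm for solving the multiple-sets split equality problem with split self-adaptive step size in Hilbert spaces. J. Inequal. Appl. **2016**, 34 (2016)
5. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
6. Sun, S., Feng, M., Shi, L.: Convergence rate analysis of an iterative algorithm for solving the multiple-sets split equality problem. J. Inequal. Appl. **2019**, 277 (2019)
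7. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)
8. Huang, Y., Li, X., Shen, Y., He, N., Xu, J.: Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. arXiv:2406.02939 (2024)
9. He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231 (2025)
10. Combettes, P.L., Vũ, B.C.: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. **78**, 17–31 (2013)
11. Yang, J., Liu, H.: Strong convergence result for solving monotone variational inequalities in Hilbert space. Numer. Algorithms **80**, 741–752 (2019)
12. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semi-algebraic convex sets. SIAM J. Optim. **24**, 498–527 (2014)
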